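# One convex program per sample for detectable polytopic systems, with an ETH-optimal exponent for constant mixing parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the computational cost of robust state estimation for a polytopic system with $q$ vertices and unknown constant mixing parameters. The newest state is assumed to enter the measurements only through a known matrix, which includes the usual prediction form. We assume a detectability inequality with known constants. Such an inequality is necessary for any robustly exponentially stable estimator, and it does not require identifiable parameters. Let $g\ge1$ bound the product of its noise gain and the radius of the polytope, normalized by the discount factor. We construct a robustly globally exponentially stable moving horizon estimator that solves one convex program per sample, with $q^{O(g^2)}$ blocks of variables, each the size of one state window. For fixed $g$ this is polynomial in both the state dimension and the number of vertices. Under the randomized exponential time hypothesis (ETH), no algorithm of any kind attains an exponent $o(g^2)$. The stability result also covers arbitrarily varying mixing parameters, with the exponent multiplied by the horizon, and hence exponentially detectable rational systems on compact convex sets.

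## 1 Introduction

A polytopic model describes an uncertain or nonlinear plant as a convex combination of finitely many linear ones. If the mixing parameters are measured, state estimation is a linear problem. Otherwise they multiply the unknown state, and fitting the model to the data is a nonconvex problem.

Moving horizon estimation (MHE) is robustly stable under detectability conditions that are also necessary (Allan et al., 2021; Knüfer and Müller, 2023; Schiller et al., 2023). With unknown parameters, Schiller and Müller (2023b) prove exponential stability under uniform excitation, and Muntwiler et al. (2023) prove practical stability without excitation. These guarantees concern the global minimizer of a nonconvex program. The main ways of avoiding that program are:

1. real-time iterations, whose guarantees are local (Wynn et al., 2014);
2. suboptimal schemes, which need an auxiliary stable observer (Schiller and Müller, 2023a);
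3. banks of observers, which sample the parameter set on a grid (Chong et al., 2015);
4. sequences of quadratic programs built on parameter-varying models (Ji et al., 2026; Kamaldar, 2026). The latter work bounds the error under a hypothesis on the arrival cost.

Deniz et al. (2019) proposed to recover convexity in polytopic MHE by *dual estimation*. A state problem and a mixing problem are solved alternately, for a number of iterations computed offline. Section 2.3 shows that this alternation can stall forever, even when the state is measured. The question behind their proposal remains: does detectability alone allow a stable estimator with a predetermined amount of convex optimization, and how much is needed?

The main contribution of this paper is an answer for systems whose newest state enters the measurements only through a known matrix. Let $\kappa$ and $\lambda$ be the gain and discount factor in the detectability inequality. Let $\Delta$ be the radius of the polytope, and let $g\ge\max\{1,\kappa\Delta/\sqrt\lambda\}$.

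- One convex program per sample gives global exponential stability, with a noise gain arbitrarily close to the bound $2\kappa$ that the inequality gives for exact nonconvex MHE. For constant mixing, $\binom{q+d}{d}$ blocks of variables with $d=\lceil 9g^2\rceil$ already ensure stability (Theorem 2).
- On a shift-invariant class of inputs, this estimator can be made robustly exponentially stable whenever any estimator can (Theorem 3).
- For constant mixing and unconstrained states, estimation from data of bit length $L$ takes time $L^{\Theta(g^2)}$. The lower bound assumes the randomized ETH (Theorem 4).

No algebraic certificate of detectability is needed, and the relaxation is not required to be tight. The program is large when $g$ is large, so the contribution is a complexity result rather than a practical design for that regime.

The lifting is of reformulation–linearization type (Sherali and Tuncbilek, 1992), and its analysis uses the conditioning idea of Barak et al. (2011) and Raghavendra and Tan (2012). Known bounds for related hierarchies and nets give additive errors that decay polynomially with the order (de Klerk et al., 2006; Brandão and Harrow, 2015; Kirschner and de Klerk, 2021; Berta et al., 2022). Such errors would leave a permanent offset in an estimator. The new step is that detectability makes the conditioning argument contract geometrically, at a rate independent of the dimensions. A fixed order then suffices for exact convergence.

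Section 2 introduces the problem and the estimator. Section 3 proves stability and the lower bound. Section 4 verifies the hypothesis for two classes of systems, and Section 5 concludes.

## 2 Preliminaries and setup

### 2.1 Notation

The Euclidean and spectral norms are written $|\cdot|$, and $\mathcal A$ is the unit simplex of $\mathbb R^q$. For vertex matrices $A_1,\dots,A_q$ we write $A(\alpha)=\sum_i\alpha_iA_i$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. For a word $s$, $|s|$ is its length and $si$ is $s$ followed by the letter $i$. The empty word is $\varnothing$. The constant $c$ may change from line to line.

### 2.2 Problem statement

Consider the system

$$
\begin{aligned}
x_{k+1}&=A(\alpha_k)x_k+B(\alpha_k)u_k+w_k,\\
y_k&=Gx_{k+1}+C(\alpha_k)x_k+D(\alpha_k)u_k+v_k .
\end{aligned}\tag{1}
$$

The state lies in a known closed convex set $\mathcal X\subseteq\mathbb R^n$, which may be unbounded. The vertex matrices, $G$ and the input are known. The disturbance $\omega_k=(w_k,v_k)$ and the mixing parameter $\alpha_k\in\mathcal A$ are unknown. The mixing is either *constant* or *varying*; in the second case every sequence in $\mathcal A$ is admissible.

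An estimator computes $\hat x_k$ from a prior $\bar x_0\in\mathcal X$ and the record $(u_j,y_j)_{j<k}$. Taking $G=0$ gives the prediction form. Taking $C_i=0$ gives the filtering form with known sensor matrix $G$.

Any state sequence in $\mathcal X$, with any admissible mixing sequence, satisfies (1) for suitable disturbances. We call it a *trajectory of the record*.

**Definition 1.** An estimator is *robustly asymptotically stable* (RAS) if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ with
$$|x_k-\hat x_k|\le\beta(|x_0-\bar x_0|,k)+\gamma\big(\max_{j<k}|\omega_j|\big).$$
It is *robustly globally exponentially stable* (RGES) if there are $c\ge1$ and $\mu\in(0,1)$ with
$$|x_k-\hat x_k|\le c\mu^k|x_0-\bar x_0|+c\sum_{j<k}\mu^{k-1-j}|\omega_j|.$$
The bounds must hold for all priors, all trajectories and all inputs in the class considered.

Fix a horizon $N$ and a discount factor $\lambda\in(0,1)$. At time $k\ge1$ put $t=\min\{k,N\}$. For a window $X=(x_{k-t},\dots,x_k)$ define

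$$
\|X\|_-^2=\sum_{j=k-t}^{k-1}\lambda^{k-j}|x_j|^2,\qquad \|X\|^2=\|X\|_-^2+|x_k|^2 .
$$

The admissible mixing sequences $a=(\alpha_{k-t},\dots,\alpha_{k-1})$ form a polytope $\mathbb A$ with vertices $a^1,\dots,a^Q$. Here $Q=q$ for constant mixing and $Q=q^t$ for varying mixing.

Given a prior $\bar x$ for the first state of the window, the *residual* $R(X,a)$ is the vector that stacks

$$
\lambda^{t/2}(x_{k-t}-\bar x)\quad\text{and}\quad\lambda^{(k-1-j)/2}\,\omega_j\quad(k-t\le j<k),
$$

where $\omega_j$ is the disturbance that $(X,a)$ needs to satisfy (1). Discounted nonconvex MHE minimizes $|R|$.

Let $F_i$ stack $A_i$ and $C_i$. The *radius* of the polytope is $\Delta=\min_{F_0}\max_i|F_i-F_0|$. Separating the part of $R$ due to a minimizing $F_0$ gives, for all probability vectors $\pi$,

$$
R\Big(X,\sum_i\pi_ia^i\Big)=H_0X+\sum_{i=1}^Q\pi_i(H_iX-b_i),\qquad |H_iX|\le\frac{\Delta}{\sqrt\lambda}\|X\|_-\quad(i\ge1).\tag{2}
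$$

In particular, $H_1,\dots,H_Q$ do not act on the last block of $X$. From now on $(X,a)$ denotes the true window.

**Assumption 1.** There are known constants $\kappa\ge1$, $\lambda\in(0,1)$ and $k_0\ge1$ such that, for all $N\ge k_0$, all $k\ge k_0$ and every prior $\bar x$,

$$
\|X-X'\|\le\kappa\big(|R(X,a)|+|R(X',a')|\big)\qquad\text{for all }X'\in\mathcal X^{t+1},\ a'\in\mathbb A.\tag{3}
$$

The assumption concerns only the record that actually occurs, and it does not bound $a-a'$. For the global minimizer of $|R|$ it gives the error bound $2\kappa|R(X,a)|$.

### 2.3 Lifted estimation formulation

We first show why alternation is not enough. Let
$$x_{k+1}=x_k+w_k,\qquad y_k=(x_k,\,2\varsigma x_k)+v_k,$$
with an unknown constant $\varsigma\in[-1,1]$. This is a polytope with two vertices, and its state is measured.

Take $x_k=\varsigma=1$, no disturbances, unit quadratic stage costs and no active disturbance constraints. Start from the priors $\bar x=-3/5$ and $\bar\varsigma=-1$. The state step minimizes $(1-x)^2+(2+2x)^2$ at each sample and returns $-3/5$. The mixing step minimizes $(2+6\varsigma/5)^2$ and returns $-1$. The process and arrival costs vanish at this point, so it is a fixed point for every horizon and every number of iterations. The convergence claim of Deniz et al. (2019) therefore needs further hypotheses.

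We replace the iterations by the levels of a tree. Choose $\varepsilon\in(0,1]$, a depth $d\ge1$ and $g\ge\max\{1,\kappa\Delta/\sqrt\lambda\}$. Put

$$
\Gamma=\Big(1+\frac1\varepsilon\Big)g^2,\qquad\theta=\frac{\Gamma}{1+\Gamma},\qquad\rho=\frac{\theta^d}{1-\theta^d},\qquad\vartheta_l=\frac{(1-\theta)\theta^l}{1-\theta^d}.
$$

Note that $\sum_{l=0}^{d-1}\vartheta_l=1$.

Each word $s$ over $\{1,\dots,Q\}$ with $|s|\le d$ carries a weight $p_s\ge0$ and a window $m_s$. For $|s|=d$ the last block of $m_s$ is omitted. The constraints are:

- $p_\varnothing=1$;
- $p_s=\sum_ip_{si}$ and $m_s=\sum_im_{si}$ for $|s|<d$, on the blocks present on both sides;
- each block of $m_s$ lies in $p_s\mathcal X$, where $0\cdot\mathcal X=\{0\}$;
- $p_s$ and $m_s$ are invariant under permutations of the letters of $s$.

For $|s|<d$ let $r_s=H_0m_s+\sum_i(H_im_{si}-p_{si}b_i)$. This vector does not depend on the choice of $F_0$. Given a guess $\bar X$ for all but the last state of the window, the estimator solves

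$$
\min\ \Psi:=\rho\sum_{|s|=d}\frac{\|m_s-p_s\bar X\|_-^2}{p_s}+(1+\varepsilon)\kappa^2\sum_{|s|<d}\vartheta_{|s|}\frac{|r_s|^2}{p_s},\tag{4}
$$

with the convention $0/0=0$. It returns $\hat X=m_\varnothing$ and $\hat a=\sum_ip_ia^i$.

Each term of (4) is quadratic over linear, so the problem is jointly convex. It is a second-order cone program when $\mathcal X$ is polyhedral. By the permutation invariance it has

$$
\binom{Q+d}{d}\le\min\{(Q+1)^d,(d+1)^Q\}\tag{5}
$$

distinct blocks, each with at most $n(N+1)+1$ variables.

## 3 Theoretical properties

We establish, in order, a contraction for one window, robust stability of the estimator, and optimality of the exponent.

### 3.1 Contraction of the lifted problem

**Theorem 1.** Suppose that (3) holds at time $k$, and put

$$
\eta=|R(X,a)|,\qquad\Psi^\circ=\rho\|X-\bar X\|_-^2+(1+\varepsilon)\kappa^2\eta^2 .
$$

Problem (4) has a minimizer, its optimal value is at most $\Psi^\circ$, and every feasible point satisfies

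$$
\|\hat X-X\|\le\sqrt\Psi+\sqrt{\Psi^\circ}.\tag{6}
$$

At a minimizer,

$$
\|\hat X-X\|^2\le4\Psi^\circ,\qquad|R(X,\hat a)-R(X,a)|^2\le c\,\Psi^\circ,\tag{7}
$$

where $c$ depends only on the system matrices and the design constants.

**Proof.** Write $a=\sum_i\pi_i^\circ a^i$. The point $p_s=\prod_j\pi^\circ_{s_j}$, $m_s=p_sX$ is feasible and has $r_s=p_sR(X,a)$. Its cost is $\Psi^\circ$.

On a sublevel set of $\Psi$, the first sum in (4) gives $\|m_s\|_-\le c\sqrt{p_s}$ at the leaves, and hence at all nodes. For $|s|<d$, the newest process row of $r_s$ contains the last block of $m_s$ with coefficient $I$. That block is therefore also at most $c\sqrt{p_s}$. So the sublevel set is bounded, and its limit points have $m_s=0$ whenever $p_s=0$. Limit points are thus feasible. Since $\Psi$ is lower semicontinuous, a minimizer exists.

Now take any feasible point. At a node with $p_s>0$ put $M(s)=m_s/p_s$. If $|s|<d$, also put
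$$\pi_i=p_{si}/p_s,\qquad a(s)=\sum_i\pi_ia^i,\qquad z(s)=r_s/p_s.$$
Children of zero weight are ignored. By (2),

$$
R(M(s),a(s))=z(s)-\sum_i\pi_iH_i\big(M(si)-M(s)\big).\tag{8}
$$

The pair $(M(s),a(s))$ lies in $\mathcal X^{t+1}\times\mathbb A$, so (3) applies to it. Together with (2) and (8), this gives

$$
\|M(s)-X\|\le\kappa\big(\eta+|z(s)|\big)+g\Big(\sum_i\pi_i\|M(si)-M(s)\|_-^2\Big)^{1/2}.
$$

Squaring and using Young's inequality,

$$
\|M(s)-X\|^2\le(1+\varepsilon)\kappa^2\big(\eta+|z(s)|\big)^2+\Gamma\sum_i\pi_i\|M(si)-M(s)\|_-^2 .\tag{9}
$$

Draw a word of length $d$ with probabilities $p_s$, and let $S_l$ be its prefix of length $l$. The constraints say that $M_l=M(S_l)$ is a martingale with $M_0=\hat X$. Define

$$
f_l=\mathbb E\|M_l-X\|_-^2,\qquad\beta_l=(1+\varepsilon)\kappa^2\,\mathbb E\big(\eta+|z(S_l)|\big)^2,
$$

and let $e$ be the squared error in the last block of $\hat X$.

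Martingale increments are orthogonal, so $\mathbb E\|M_{l+1}-M_l\|_-^2=f_{l+1}-f_l$. Jensen's inequality on the last block gives $\mathbb E\|M_l-X\|^2\ge f_l+e$ for $l<d$. Taking expectations in (9) therefore yields $f_l+e\le\beta_l+\Gamma(f_{l+1}-f_l)$. Equivalently,

$$
f_l+e\le\theta\,(f_{l+1}+e)+(1-\theta)\beta_l .\tag{10}
$$

Iterate (10) for $l=0,\dots,d-1$, and use $e\le f_0+e=\|\hat X-X\|^2$. The result is

$$
\|\hat X-X\|^2\le\rho f_d+\sum_{l<d}\vartheta_l\beta_l .
$$

On the other hand,
$$\Psi=\rho\,\mathbb E\|M_d-\bar X\|_-^2+(1+\varepsilon)\kappa^2\sum_{l<d}\vartheta_l\,\mathbb E|z(S_l)|^2.$$
Since $\|M_d-X\|_-\le\|M_d-\bar X\|_-+\|X-\bar X\|_-$, Minkowski's inequality proves (6). The first bound in (7) follows.

For the second bound, apply (8) at the root. We have $|z(\varnothing)|^2\le\Psi/(\kappa^2\vartheta_0)$ and

$$
\mathbb E\|M_1-M_0\|_-^2\le\mathbb E\|M_d-M_0\|_-^2\le\mathbb E\|M_d-\bar X\|_-^2\le\Psi/\rho .
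$$

Hence $|R(\hat X,\hat a)|\le c\sqrt{\Psi^\circ}$. Moreover, $|R(X,\hat a)-R(\hat X,\hat a)|\le c\|X-\hat X\|$ and $\eta\le\sqrt{\Psi^\circ}$. The triangle inequality completes the proof. ∎

**Remark 1.** Inequality (10) is the mechanism. Without noise, a wrong window can hide its residual only by splitting into different children. Each such level multiplies the mean squared error by at least $1+1/\Gamma$. The first term of (4) charges for that growth.

**Remark 2.** For $\mathcal X=\mathbb R^n$ and rational data, a point with cost within $\zeta$ of the optimum can be computed in time polynomial in the size of (4), the bit length of the data and $\log(1/\zeta)$.

Indeed, let $\Psi_u$ be the cost of the feasible point $p_s=Q^{-|s|}$, $m_s=0$. The existence argument bounds every $m_s$ on $\{\Psi\le\Psi_u\}$ by a number of polynomial bit length. Mix a minimizer with this point, with weight $\nu=\min\{1,\zeta/(2\Psi_u)\}$. This adds at most $\zeta/2$ to the cost and ensures $p_s\ge\nu Q^{-d}$. On the resulting polytope, $\Psi$ has a Lipschitz constant of polynomial bit length, so the ellipsoid method applies (Grötschel et al., 1988). By (6), the computed point satisfies $\|\hat X-X\|^2\le4\Psi^\circ+2\zeta$.

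### 3.2 Robust stability

Take initial guesses $\bar x_0,\dots,\bar x_{k_0-1}$ and set $\hat x_{j|k}=\bar x_j$ for $j\le k<k_0$. At each time $k\ge k_0$, solve (4) once, with

$$
\bar x=\hat x_{k-t|k-t},\qquad\bar X=(\hat x_{j|k-1})_{j=k-t}^{k-1}.
$$

Write $\hat X=(\hat x_{j|k})_j$ for the result. We call this the *lifted estimator*.

**Theorem 2.** Let Assumption 1 hold, and take $\sigma\in(\lambda,1)$ and $\varepsilon\in(0,1]$. Choose $N\ge k_0$ and $d$ such that

$$
\Big(\frac\lambda\sigma\Big)^N\le\frac{\varepsilon}{32\kappa^2},\qquad d\ge\frac{3g^2}{\varepsilon}\ln\frac{17}{\varepsilon}.\tag{11}
$$

Define

$$
\mathcal E_k=\sum_{j<k_0}\sigma^{k-j}|x_j-\bar x_j|^2+\sum_{j<k}\sigma^{k-1-j}|\omega_j|^2 .
$$

For all initial guesses and all $k\ge0$, the lifted estimator satisfies

$$
|x_k-\hat x_{k|k}|\le2(1+\varepsilon)\,\kappa\sqrt{\mathcal E_k}.\tag{12}
$$

For $k\ge k_0$, its model error satisfies $|R(X,\hat a)-R(X,a)|\le c\sqrt{\mathcal E_k}$. Both errors tend to zero if $\omega_k\to0$.

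For $\varepsilon=1$ one may take $d=\lceil9g^2\rceil$. The program then has $q^{O(g^2)}$ blocks for constant mixing and $q^{O(Ng^2)}$ blocks for varying mixing.

**Proof.** We have $1+\Gamma\le3g^2/\varepsilon$ and $\ln(1/\theta)\ge1/(1+\Gamma)$. Thus (11) gives $\theta^{-d}\ge17/\varepsilon$, and so $\rho\le\varepsilon/16$. Put

$$
\kappa_1=4(1+\varepsilon)\kappa^2,\qquad\tau=4\rho+\kappa_1(\lambda/\sigma)^N\le\frac\varepsilon2,\qquad\kappa_2=\frac{\kappa_1}{1-\tau}\le4(1+\varepsilon)^2\kappa^2 .
$$

Let $V_k=\|\hat X-X\|^2$ at time $k$. We prove $V_k\le\kappa_2\mathcal E_k$ by induction. For $k<k_0$ this is immediate.

For $k\ge k_0$, the choice of $\bar x$ and $\bar X$ and Theorem 1 give

$$
V_k\le4\Psi^\circ\le4\rho\lambda V_{k-1}+\kappa_1\lambda^tV_{k-t}+\kappa_1\Omega_k,\qquad\Omega_k=\sum_{j<k}\sigma^{k-1-j}|\omega_j|^2 .
$$

Since $\sigma\mathcal E_{k-1}\le\mathcal E_k$, the first term is at most $4\rho\kappa_2\mathcal E_k$. If $t=N$, the other two sum to at most $\big(\kappa_1(\lambda/\sigma)^N\kappa_2+\kappa_1\big)\mathcal E_k$. If $t=k$, they sum to at most $\kappa_1\mathcal E_k$, because $\lambda^kV_0+\Omega_k\le\mathcal E_k$. In both cases,

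$$
V_k\le4\Psi^\circ\le(\tau\kappa_2+\kappa_1)\mathcal E_k=\kappa_2\mathcal E_k .
$$

This proves (12), and the model error bound follows from (7). If $\omega_k\to0$, then $\mathcal E_k\to0$. The block counts follow from (5). ∎

The next result shows that Assumption 1 is necessary. Its first step is the standard argument that stable estimation implies detectability (Allan et al., 2021; Knüfer and Müller, 2023).

**Theorem 3.** Let the mixing be constant or varying, and let the class of inputs be closed under left shifts. The following statements are equivalent.

1. Some estimator is RGES.
2. There are $c\ge1$ and $\mu\in(0,1)$ such that any two trajectories of the same record satisfy
$$
|x_k-x_k'|\le c\mu^k|x_0-x_0'|+c\sum_{j<k}\mu^{k-1-j}\big(|\omega_j|+|\omega_j'|\big).\tag{13}
$$
3. The lifted estimator with $k_0=1$ is RGES for suitable design constants.

Inequality (13) implies Assumption 1 with $k_0=1$, any $\lambda\in(\mu^2,1)$, and $\kappa=c/(1-\mu/\sqrt\lambda)$.

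If $\mathcal X=\mathbb R^n$ and the class of inputs is also closed under positive scaling, these statements are equivalent to the existence of a RAS estimator.

**Proof.** *1 implies 2.* Run the estimator with $\bar x_0=x_0$. It returns the same estimate for both trajectories, and the triangle inequality gives (13).

*2 implies 3.* Apply (13) from the beginning of a window, and multiply the inequality at time $j$ by $\lambda^{(k-j)/2}$. The weighted errors are then bounded by the convolution of $c(\mu/\sqrt\lambda)^l$, $l\ge0$, with the sequence formed by

$$
\lambda^{t/2}|x_{k-t}-x'_{k-t}|\quad\text{and}\quad\lambda^{(k-1-j)/2}\big(|\omega_j|+|\omega_j'|\big).
$$

The Euclidean norm of this sequence is at most $|R(X,a)|+|R(X',a')|$. Young's convolution inequality gives (3), and Theorem 2 gives RGES.

Statement 3 trivially implies 1, and RGES implies RAS.

Finally, suppose that a RAS estimator exists in the scale-invariant case. Choose $\delta>0$ and $T$ with $2\gamma(\delta)\le1/4$ and $\beta(1,T)\le1/4$. For two trajectories of one record, let
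$$e_k=|x_k-x_k'|,\qquad h_k=\max_{j<k}\big(|\omega_j|+|\omega_j'|\big).$$
Divide the states, disturbances and record by any number larger than $\max\{e_0,h_k/\delta\}$. The scaled pair again solves (1). Comparing both trajectories with the estimate gives

$$
e_k\le\big(\beta(1,k)+\tfrac14\big)\max\{e_0,h_k/\delta\}.
$$

The factor is bounded in $k$, and it is at most $1/2$ at $k=T$. Applying this on consecutive intervals of length $T$ proves (13) with $\mu=2^{-1/T}$. ∎

**Remark 3.** Theorem 2 does not cover the use of a measurement $C(\alpha_k)x_k$, with unknown matrix, to estimate $x_k$ itself. Theorem 1 does extend to that case. Append the extra residual, keep the last block at the leaves, and replace $\|\cdot\|_-$ by $\|\cdot\|$; the proof is unchanged with $e=0$. However, no accurate guess for $x_k$ is available. Solving (4) $l$ times, each time with the previous solution as the guess, multiplies the squared error of the guess by $(4\rho)^l$ in the final bound.

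### 3.3 Optimality of the exponent

For an integer $g\ge2$, define problem $\mathsf P_g$ as follows.

- **Input.** Rational vertex matrices with $G=0$ and $\Delta\le1$, and rational vectors $u,y$. The total bit length is $L$.
- **Promise.** The record $u_k\equiv u$, $y_k\equiv y$ is generated without disturbances by a constant mixing parameter and a constant state $x$ with $1/g\le|x|\le1$. It satisfies Assumption 1 with $\mathcal X=\mathbb R^n$, $\kappa=g/2$, $\lambda=1/2$ and $k_0=2$.
- **Task.** Return $\hat x$ with $|\hat x-x|\le|x|/10$.

The record is constant, so any online estimator can be simulated on it. A lower bound for $\mathsf P_g$ thus bounds the total work needed to reach this accuracy, however that work is spread over the samples.

The randomized ETH states that, for some $\delta>0$, 3-SAT on $n$ variables has no bounded-error algorithm running in time $O(2^{\delta n})$. We use two known results.

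- If 3-SAT with the promise of at most one solution is solvable in randomized time $O(2^{\delta n})$ for every $\delta>0$, then so is 3-SAT (Calabro et al., 2008).
- For every $\delta>0$, a 3-CNF formula can be written, in time $2^{\delta n}\mathrm{poly}(n)$, as a disjunction of at most $2^{\delta n}$ 3-CNF formulas with $O(n)$ clauses each (Impagliazzo et al., 2001).

Together they give the following consequence of the randomized ETH. For some $\delta_0>0$, formulas with $n_c$ clauses and at most one solution cannot be decided in randomized time $O(2^{\delta_0n_c})$.

**Theorem 4.** There is an absolute constant $c_2$ such that $\mathsf P_g$ is solvable in time $O(L^{c_2g^2})$ for every $g$.

Under the randomized ETH, there is $c_1>0$ such that, for all sufficiently large $g$, no randomized algorithm solves $\mathsf P_g$ in time $O(L^{c_1g^2})$. This remains true if Assumption 1 is promised for varying mixing.

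The constants hidden in $O(\cdot)$ may depend on $g$.

**Proof.** *Upper bound.* Solve (4) once at $k=N$, with $\bar x=0$, $\bar X=0$, $\varepsilon=1$, $d=23g^2$ and $2^N\ge800g^2$. Then $4\rho\le1/400$, so $4\Psi^\circ\le|x|^2/200$. Remark 2 with $\zeta=1/(400g^2)$ gives the required accuracy and time.

*Lower bound.* Put $h=\lfloor(g/1600)^2\rfloor$ and $K=4h$. Let $\varphi$ have $n_c$ clauses and at most one solution, with $n_c$ large compared with $h$. We group clauses into large blocks, as is standard in such reductions (see Aaronson et al., 2014). A product code will make the resulting estimation problem well conditioned.

*Step 1: labels.* Split the clauses into $h$ groups of at most $\lceil n_c/h\rceil$ clauses. Let $\ell=\lceil3\lceil n_c/h\rceil/h\rceil$. Take a systematic Reed–Solomon code over $\mathbb F_{2^\ell}$ with length $2h$, dimension $h$ and distance $h+1$. An assignment to the variables of one group, padded with zeros, fits in the first $h$ symbols.

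Consider a $2h\times2h$ array, and call its $K$ rows and columns *lines*. The labels of row $i\le h$ are the codewords that store a satisfying assignment of group $i$. If there are none, reject $\varphi$. The labels of every other line are all the codewords.

A row and a column *share* the symbol at their crossing. Two of the first $h$ rows share each variable that occurs in both of their groups.

Choices of one label per line that agree on all shared symbols correspond bijectively to solutions of $\varphi$. Indeed, the first $h$ rows determine the columns, and the remaining rows are then codewords by linearity.

Let the $q$ vertices be the pairs (line, label). Then $q=O(2^{3n_c/h})$. For $\alpha\in\mathcal A$, let $\alpha^b$ be the part belonging to line $b$. Write $\Lambda\alpha=\mathbf c$ for the following system of $J$ linear equations:

- each $K\alpha^b$ has total mass one;
- for each shared symbol and each of its values, the two vectors $K\alpha^b$ concerned give that value the same mass.

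Suppose that $\varphi$ has a solution. Let $\alpha^*$ give mass $1/K$ to each of its labels.

*Step 2: an error bound.* Let $\xi$ be the $\ell_1$ norm of $\Lambda\alpha-\mathbf c$. We claim that every $\alpha\in\mathcal A$ satisfies

$$
|\alpha-\alpha^*|\le24\sqrt K\Big(\frac1K-|\alpha|^2\Big)+50\sqrt K\,\xi .\tag{14}
$$

If $\xi\ge1/2$, the right side is at least $\sqrt K\ge2$, and the claim holds. So let $\xi<1/2$.

Normalize $K\alpha^b$ to a probability vector $\pi^b$. In total this changes $K\alpha$ by at most $\xi$ in $\ell_1$. The two laws of any shared symbol under the $\pi^b$ then differ by at most $\xi$ in $\ell_1$.

Let $I_b=1-|\pi^b|^2$. This is the probability that two independent labels of line $b$ differ. Let $\bar I$ be the average of $I_b$ over all lines.

Distinct codewords differ in more than half of their positions. Hence $I_b$ is at most twice the average, over the cells of $b$, of the probability that two independent labels differ in that cell. In the cell where $b$ crosses $b'$, this probability is at most $I_{b'}+2\xi$. The lines crossing $b$ are half of all lines, so

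$$
I_b\le\tau:=4(\bar I+\xi)\qquad\text{for every }b.
$$

If $\tau\le1/4$, each $\pi^b$ has a label of mass at least $|\pi^b|^2\ge1-\tau\ge3/4$. Two such labels cannot disagree on a shared symbol, since its two laws would then differ by at least $1$ in $\ell_1$. By uniqueness, these are the labels of $\alpha^*$. Thus $|\pi^b-K\alpha^{*b}|\le\sqrt2\,\tau$.

If $\tau>1/4$, the same distance is at most $\sqrt2\le4\sqrt2\,\tau$. In both cases,

$$
|\alpha-\alpha^*|\le\frac{\xi+16\sqrt{2K}\,(\bar I+\xi)}{K}\le\frac{24(\bar I+\xi)}{\sqrt K}.
$$

Finally, $K^2|\alpha|^2\le\sum_b|\pi^b|^2+3\xi$, so $\bar I\le1-K|\alpha|^2+3\xi/K$. Substitution proves (14).

*Step 3: the system.* Take $n=q$, $u_k=1$ and

$$
x_{k+1}=\alpha_k+w_k,\qquad y_k=\big(\alpha_k^\top x_k,\ J\Lambda\alpha_k\big)+v_k .
$$

This has the form (1) with $\Delta\le1$. The pair $x_k=\alpha_k=\alpha^*$ generates $y_k=(1/K,J\mathbf c)$, and $|\alpha^*|=K^{-1/2}\ge1/g$. The instance can be written down without knowing $\alpha^*$. Its length and its construction time are $2^{O(n_c/h)}$, with an absolute constant in the exponent.

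Consider any other trajectory of this record, allowing varying mixing. The second output gives $\xi_j\le|\omega_j'|$. The first output gives

$$
\frac1K-\alpha_j'^\top\alpha'_{j-1}\le|\omega_j'|+|\omega'_{j-1}| .
$$

Add (14) for $\alpha_j'$ and $\alpha'_{j-1}$, and use $2\alpha_j'^\top\alpha'_{j-1}\le|\alpha_j'|^2+|\alpha'_{j-1}|^2$. We obtain

$$
|\alpha_j'-\alpha^*|+|\alpha'_{j-1}-\alpha^*|\le98\sqrt K\big(|\omega_j'|+|\omega'_{j-1}|\big).
$$

Also $|x'_{j+1}-\alpha^*|\le|\alpha_j'-\alpha^*|+|\omega_j'|$, and the first state of the window is controlled by the two prior residuals. Since $t\ge2$, each index has a neighbour in the window. Summing with $\lambda=1/2$ gives (3) with the constant $400\sqrt K\le g/2$. The promise of $\mathsf P_g$ therefore holds.

*Step 4: decoding.* Suppose that $|\hat x-\alpha^*|^2\le1/(100K)$. In each line, select the label with the largest coordinate of $\hat x$. A wrong selection contributes at least $1/(2K^2)$ to the squared error. So at most $K/50<h/2$ lines are wrong.

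In the array formed by the selected rows, replace each column by its nearest codeword. This recovers the true array, and hence the solution.

To decide $\varphi$, run an algorithm for $\mathsf P_g$ with its time limit, decode its output and check the assignment. An unsatisfiable formula is never accepted. A running time $O(L^{c_1g^2})$ would thus decide $\varphi$ in time $2^{O(c_1+1/h)\,n_c}$. For small $c_1$ and large $g$, this contradicts the randomized ETH. ∎

## 4 Examples and results

The two examples verify Assumption 1 analytically. No numerical experiments are reported.

### 4.1 Unknown linear system

Let the mixing be a constant $\alpha$, with $G=0$ and $\mathcal X=\mathbb R^n$. This is structured, or grey-box, identification, where the initialization of local methods is a known difficulty (Parrilo and Ljung, 2003). Let $\mathfrak m(\alpha)=(D,CB,\dots,CA^{2n-1}B)$, with all matrices evaluated at $\alpha$.

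**Proposition 1.** Suppose that:

1. $(A(\alpha'),C(\alpha'))$ is observable for every $\alpha'\in\mathcal A$;
2. $|\alpha'-\alpha|\le c\,|\mathfrak m(\alpha')-\mathfrak m(\alpha)|$ for every $\alpha'\in\mathcal A$;
3. the true state and input are bounded, and $\sum_{j=l}^{l+T-1}U_jU_j^\top\succeq\nu I$ for some $T$, some $\nu>0$ and all $l$, where $U_j=(u_j,\dots,u_{j+2n})$.

Then, for every $\lambda\in(0,1)$, Assumption 1 holds with $k_0=T+2n$ and some $\kappa$. The lifted estimator of Theorem 2 also satisfies $|\hat\alpha-\alpha|\le c\sqrt{\mathcal E_k}$ for $k\ge k_0$.

**Proof.** Connect the true system and a competing one in parallel, and subtract their outputs. The result has order $2n$. Its Markov parameters $\delta_0,\dots,\delta_{2n}$ form $\mathfrak m(\alpha)-\mathfrak m(\alpha')$, and its output equals $v_j'-v_j$.

Let $\sum_l\chi_lz^l$ be its monic characteristic polynomial, and put $\Theta_i=\sum_{l\ge i}\chi_l\delta_{l-i}$. The Cayley–Hamilton theorem eliminates the states and gives

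$$
\Big|\sum_{i=0}^{2n}\Theta_iu_{j+i}\Big|\le c\sum_{l=0}^{2n}\big(|\omega_{j+l}|+|\omega'_{j+l}|\big).
$$

The map from $\delta$ to $\Theta$ is unit triangular with bounded entries. Square the inequality and sum over $j=k-k_0,\dots,k-k_0+T-1$. Conditions 2 and 3 yield

$$
|\alpha-\alpha'|\le c\big(|R(X,a)|+|R(X',a')|\big).\tag{15}
$$

The difference $x_j-x_j'$ obeys the dynamics $(A(\alpha'),C(\alpha'))$, with forcing and output bounded by $c(|\alpha-\alpha'|+|\omega_j|+|\omega_j'|)$. Observability is uniform on the compact set $\mathcal A$. Hence

$$
|x_j-x_j'|\le c|\alpha-\alpha'|+c\sum_{|i-j|\le n}\big(|\omega_i|+|\omega_i'|\big),
$$

where $i$ ranges over the window. A discounted sum and (15) give (3). For the parameter bound, apply (15) to the pair $(X,\hat a)$ and use Theorem 2. ∎

### 4.2 Nonlinear system

Consider

$$
x_{k+1}=f_x(x_k)+w_k,\qquad y_k=f_y(x_k)+v_k,\tag{16}
$$

with trajectories in a compact convex set $\mathcal X$. Assume that $(f_x,f_y)$ is rational, with a common denominator $\psi$ that does not vanish on $\mathcal X$.

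**Proposition 2.** Suppose that the trajectories of (16) in $\mathcal X$ satisfy the exponential detectability inequality (13). Then the lifted estimator for a suitable polytopic model with varying mixing is RGES for (16).

**Proof.** Let $\varrho$ bound the degrees of the numerators and of $\psi=\sum_\iota\psi_\iota x^\iota$, where $\iota$ is a multi-index. Put $z(x)=(x^\iota/\psi(x))_{|\iota|\le\varrho}$. Then $f_x(x)=P_xz(x)$ and $f_y(x)=P_yz(x)$ for constant matrices $P_x$ and $P_y$.

The vector $z(x)$ solves

$$
z_{\iota+e_i}-x_iz_\iota=0\quad(|\iota|<\varrho),\qquad\sum_\iota\psi_\iota z_\iota=1 .
$$

Write these equations as $T(x)z=\mathbf t$, where $T$ is affine in $x$. If $T(x)z=0$, then $z_\iota=x^\iota z_0$ and $\psi(x)z_0=0$. So $T(x)$ is injective on $\mathcal X$. By compactness,

$$
|z-z(x)|\le c\,|T(x)z-\mathbf t|\qquad\text{for all }x\in\mathcal X\text{ and all }z.\tag{17}
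$$

Choose a simplex with vertices $z^1,\dots,z^q$ that contains $z(\mathcal X)$. Use the model

$$
\begin{aligned}
x_{k+1}&=\sum_i\alpha_{i,k}P_xz^i+w_k,\\
y_k&=\sum_i\alpha_{i,k}P_yz^i+v_k,\\
0&=\sum_i\alpha_{i,k}\big(T(x_k)z^i-\mathbf t\big)+\tilde v_k .
\end{aligned}
$$

It has the form (1), with $u_k=1$ and an extra output that is always recorded as zero.

Every trajectory of (16) is a trajectory of this model with $\tilde v_k=0$. Conversely, by (17), every trajectory of the model is a trajectory of (16), with disturbances larger by at most a constant factor. Hence (13) holds for the model on these records. It implies Assumption 1 as in Theorem 3, and Theorem 2 applies. ∎

## 5 Conclusions

When the newest state enters the measurements through a known matrix, a detectable polytopic system with unknown mixing parameters can be estimated by one convex program per sample. The estimator is globally exponentially stable and converges exactly when the disturbances vanish. The depth of the program plays the role that Deniz et al. (2019) intended for the number of dual iterations, and (11) fixes it offline from the gain and the radius of the polytope.

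For constant mixing, the exponent $g^2$ is optimal up to a constant factor under the randomized ETH. For varying mixing, the upper and lower exponents differ by the horizon $N$, which is $O(1+\log\kappa)$ for fixed $\lambda$ and $\sigma$. Whether that factor can be removed remains open.
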